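# A SHORT PROOF OF THE CONVERGENCE RATE OF A GREEDY COVARIANCE FUNCTION ESTIMATOR, UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

Sancetta (2015, Thm. 1) gives a rate of convergence for a greedy series estimator of the covariance function of partially observed, beta mixing curves. An elementary proof of that rate is given here. The estimator is compared with the sample covariance of the complete curves, which removes the need for truncation, blocking, coupling, or a maximal inequality for dependent data. The theorem is false under its printed conditions, so these are corrected. The observation points must have a density bounded above and away from zero. The basis must have an envelope with integrable fourth power, as any uniformly bounded basis does. If products of observations have $\alpha>2$ moments, the mixing exponent must be at least $\alpha/(3\alpha-4)$. Counterexamples show that none of these requirements can be omitted and that the last is sharp. For Legendre polynomials, which just miss the envelope condition, the proof loses a logarithmic factor in one term.

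## 1. INTRODUCTION

The subject of this paper is the main theorem of Sancetta (2015), on estimation of a covariance function under a bound on the absolute sum of its series coefficients. There are three contributions: (1) a short, self-contained proof of both assertions of the theorem, under corrected conditions on the design density, the basis, and the mixing rate; (2) a finite sample inequality that allows arbitrary dependence between curves with uniformly bounded fourth moments; (3) counterexamples showing that the theorem fails if any one of the corrections is left out.

The apparent difficulty is that the number of basis functions can be any power of the sample size, while the data are dependent and have few moments. A direct approach must control the maximum of many dependent, heavy tailed sums. For constrained greedy regression, Sancetta (2016) does this by truncation and a maximal inequality for beta mixing variables from Pollard (2002). The proof of the 2015 theorem is in an electronic supplement that I have not seen. The bibliography of that article suggests a similar route, and I know of no other proof.

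The difficulty can be avoided. Given the curves, the least squares criterion is centered at the sample covariance $\bar C$ that one would compute if the curves were fully observed. The fluctuations around this center come from the observation points alone, and these are independent. Hence, the maximum over the basis involves only independent variables. Serial dependence matters only for the distance between $\bar C$ and the true covariance, which is the norm of a single average in a Hilbert space. Under the usual mixing condition, a variance calculation bounds it.

The ingredients are known. The analysis of the greedy step goes back to Jones (1992) and Barron (1993), and uses Maurey's randomization (Pisier, 1981). Bounding a quadratic criterion on an $\ell_1$ ball by entrywise maxima is standard (e.g., Juditsky and Nemirovski, 2000; Greenshtein and Ritov, 2004). These maxima are handled by the symmetrization proof of Nemirovski's inequality (e.g., Dümbgen, van de Geer, Veraar, and Wellner, 2010), after averaging over permutations as in Hoeffding (1963). Separating variation between curves from variation within curves is also familiar (e.g., Cai and Yuan, 2011). The closest recent work is Terada and Yara (2026), who use the permutation device and conditioning for the same criterion. They treat general function classes and independent sub-Gaussian curves, by means of Talagrand's inequality and localization. The point made here is that centering at $\bar C$ lets the elementary tools cover dependent, heavy tailed curves. All three lemmas used below are proved in full.

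Section 1.1 lists the conditions, Section 2 recalls the estimator, and Section 3 states the results. Section 4 contains the whole proof. The counterexamples, which the proof does not use, are in Section 5.

### 1.1. The Model and Background Material

Let $(X_r)$ be jointly measurable, real valued random functions on $\mathcal T=[0,1]^K$. For $r=1,\dots,n$, the curve $X_r$ is observed at $S_{r1},\dots,S_{rm_r}$. The target is $C_0(s,t)=\mathbb EX_r(s)X_r(t)$. Errors are measured in the Hilbert–Schmidt norm $|\cdot|_2$, the norm of $L_2(\mathcal T^2)$ under Lebesgue measure. A continuous orthonormal basis $\{e_\omega:\omega\in\mathbb N^K\}$ on $\mathcal T$ is fixed throughout.

The beta mixing coefficient $\beta(k)$ is used in its total variation form (e.g., Rio, 2000, Sect. 1.6). It is the largest difference, over events, between the joint law of $(X_r)_{r\le0}$ and $(X_r)_{r\ge k}$ and the product of their laws.

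#### 1.1.1. The Conditions

The dimension $K$, the basis, the laws of the curves and of the observation points, and the number $a_0$ below are fixed. Constants in $\lesssim$, $\asymp$, and $O_p$ may depend on them and on the constants in the hypotheses. The number $m$ and the tuning parameters $N,J,\bar a$ may all vary with $n$.

**Condition 1.** *The sequence $(X_r)$ is strictly stationary with mean zero, and $C_0$ is continuous. For some $\alpha>2$, $\sup_{s,t}\mathbb E|X_1(s)X_1(t)|^\alpha<\infty$ and $\beta(k)\lesssim k^{-\beta}$ with $\beta\ge\alpha/(3\alpha-4)$.*

**Condition 2.** *In $L_2$, $C_0(s,t)=\sum_{\omega,\omega'}f_{\omega\omega'}e_\omega(s)e_{\omega'}(t)$ with $\sum|f_{\omega\omega'}|\le a_0<\infty$. For all large $N$, each $|f_{\omega\omega'}|$ with both indices in $\{1,\dots,N\}^K$ is at least as large as each of the remaining ones.*

**Condition 3.** *The $S_{rk}$ are i.i.d. with law $\mu$ and are independent of the curves. The $m_r\ge2$ are nonrandom, and $m_r\asymp m$ uniformly in $r$.*

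**Condition 4.** *(i) The law $\mu$ has a density lying between two positive constants. (ii) $\int_{\mathcal T}\sup_\omega|e_\omega(s)|^4ds<\infty$.*

#### 1.1.2. Discussion of the Conditions

Conditions 1–3 are those of Sancetta (2015), except for the mixing exponent. The requirement $m_r\ge2$ only says that each curve contributes to the criterion, and absolute continuity of $\mu$ has been moved into Condition 4.

The printed mixing condition is $\beta>(\alpha-2)/\alpha$. This may be a misprint for the usual $\beta>\alpha/(\alpha-2)$. Condition 1 is weaker than the usual condition for every $\alpha>2$, and weaker than the printed one for $\alpha\ge4$. Example 1 shows that the theorem fails whenever $0<\beta<\alpha/(3\alpha-4)$. Thus every pair $(\alpha,\beta)$ for which the theorem is true is covered.

The source does not state Condition 4. It asks only for an absolutely continuous $\mu$ and a continuous basis. Examples 2–4 show that the theorem fails if either density bound, or part (ii), is deleted. Part (ii) holds for the trigonometric basis and every other uniformly bounded basis. It is not claimed to be the weakest possible restriction.

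## 2. ESTIMATION

Let $\Theta_N$ be the set of unordered pairs $\theta=\{\omega,\omega'\}$ from $\{1,\dots,N\}^K$, with repetition allowed. Let $\varphi_\theta$ be $e_\omega(s)e_{\omega'}(t)+e_{\omega'}(s)e_\omega(t)$, scaled so that $|\varphi_\theta|_2=1$. These functions are orthonormal, and there are at most $N^{2K}$ of them. For $C=\sum_{\theta\in\Theta_N}c_\theta\varphi_\theta$ and $\bar a>0$, put

$$|C|_{\mathcal L}=\sum_\theta|c_\theta|,\qquad \mathcal B=\{C:|C|_{\mathcal L}\le\bar a\},\qquad F=\max_\theta|\varphi_\theta|.$$

For an array $u=(u_1,\dots,u_n)$ of functions on $\mathcal T^2$, define

$$P_nu=\sum_{r=1}^n\frac{w_r}{m_r(m_r-1)}\sum_{k\ne l}u_r(S_{rk},S_{rl}),\qquad Pu=\sum_{r=1}^nw_r\int u_r\,d\mu^2,$$

where $\mu^2=\mu\otimes\mu$ and $w_r=m_r(m_r-1)/\sum_im_i(m_i-1)$. The weights sum to one, and $w_r\lesssim1/n$ by Condition 3. A single function is treated as a constant array.

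Write $Z_r(s,t)=X_r(s)X_r(t)$. Up to normalization, the least squares criterion is

$$Q_n(C)=P_n(Z-C)^2.$$

The algorithm of Sancetta (2015) starts at $\hat C_0=0$. For $j=1,\dots,J$, it takes $\hat C_j$ to minimize $Q_n$ among the functions

$$(1-j^{-1})\hat C_{j-1}+j^{-1}a\varphi_\theta,\qquad |a|\le\bar a,\quad\theta\in\Theta_N.$$

Ties are broken by any measurable rule. By convexity, $\hat C_j\in\mathcal B$.

## 3. CONSISTENCY

Let $C_{N,\bar a}$ minimize $|C_0-C|_2$ over $\mathcal B$. Restricting this minimum to positive semidefinite $C$ would only enlarge the bounds below. Put $\delta_n=\sqrt{K\ln n/n}$.

**THEOREM 1.** *Suppose Conditions 1–4 hold, $J>1$, $J^{-1}\ln J\lesssim\sqrt{K\ln N/n}$, and $N^K\lesssim n^p$ for some $p<\infty$. Then*

$$|C_0-\hat C_J|_2^2=O_p\left(\bar a\Big(1+\frac{\bar a}{\sqrt m}\Big)\delta_n+|C_0-C_{N,\bar a}|_2^2\right).\tag{1}$$

*If in addition $N^K\gtrsim n^{1/4}$ and $\sum|f_{\omega\omega'}|\le\bar a$, the term $|C_0-C_{N,\bar a}|_2^2$ can be omitted.*

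These are the two conclusions of Sancetta (2015, Thm. 1), where the first has the larger factor $1+(\bar a+a_0)/\sqrt m$. They follow from an inequality that involves no mixing. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu^2)$, and let

$$\bar C=\sum_{r=1}^nw_rZ_r.$$

**THEOREM 2.** *Suppose Condition 3 holds, $N,J\ge2$, and $\sigma^2:=\sup_{r,s,t}\mathbb EZ_r(s,t)^2<\infty$. There are random variables $\Delta,\Gamma\ge0$ such that, almost surely, for all $g\in\mathcal B$,*

$$\|\hat C_J-\bar C\|^2\le\|g-\bar C\|^2+2\Delta+|g|_{\mathcal L}^2\Gamma,\tag{2}$$

*and*

$$\mathbb E\Delta\lesssim\big(\bar a\sigma\|F\|+\bar a^2\|F^2\|\big)\sqrt{\frac{K\ln N}{nm}},\qquad\mathbb E\Gamma\lesssim\|F\|^2\frac{\ln J}{J}.\tag{3}$$

*The implied constants depend only on those in $m_r\asymp m$.*

Under the usual mixing condition, the same proof gives a bound in mean square, with no growth restriction on $N$ and a better dependence on $m$.

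**COROLLARY 1.** *Under Conditions 1–4 with $\beta>\alpha/(\alpha-2)$, for all $N,J\ge2$,*

$$\mathbb E|C_0-\hat C_J|_2^2\lesssim|C_0-C_{N,\bar a}|_2^2+\frac1n+\bar a(1+\bar a)\sqrt{\frac{K\ln N}{nm}}+\min\{\bar a,a_0\}^2\frac{\ln J}{J}.$$

Theorem 2 also applies to the tensor products of Legendre polynomials used in the numerical work of the source. The first $N$ normalized Legendre polynomials on $[0,1]$ are bounded by a constant times $\min\{N^{1/2},[s(1-s)]^{-1/4}\}$ (Szegő, 1975, Thms. 7.21.1 and 7.3.3). Under Condition 4(i), integration gives $\|F\|\lesssim1$ and $\|F^2\|\lesssim(\ln N)^K$. The proof of Theorem 1 then yields both conclusions with $\bar a/\sqrt m$ replaced by $\bar a(\ln N)^K/\sqrt m$. Nothing is lost when $\bar a(\ln N)^K\lesssim\sqrt m$. Otherwise, I do not know whether the logarithmic factor can be removed for this basis.

## 4. PROOFS

### 4.1. Proof of Theorem 2

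**LEMMA 1.** *Let $\Gamma=(P_nF^2)(1+\ln J)/J$. For every sample and every $g\in\mathcal B$, $Q_n(\hat C_J)\le Q_n(g)+|g|_{\mathcal L}^2\Gamma$.*

**Proof.** Write $g=\sum c_\theta\varphi_\theta$ and $b=|g|_{\mathcal L}$. Let $h$ equal $b\,\mathrm{sign}(c_\theta)\varphi_\theta$ with probability $|c_\theta|/b$, and let $h=0$ if $b=0$. Then $\mathbb E_hh=g$, $|h|\le bF$, and each value of $h$ is an admissible choice of $a\varphi_\theta$. Since $Q_n$ is quadratic and convex,

$$\begin{aligned}Q_n(\hat C_j)&\le\mathbb E_hQ_n\big((1-j^{-1})\hat C_{j-1}+j^{-1}h\big)\\&=Q_n\big((1-j^{-1})\hat C_{j-1}+j^{-1}g\big)+j^{-2}\mathbb E_hP_n(h-g)^2\\&\le(1-j^{-1})Q_n(\hat C_{j-1})+j^{-1}Q_n(g)+j^{-2}b^2P_nF^2.\end{aligned}$$

Thus $d_j=j[Q_n(\hat C_j)-Q_n(g)]$ satisfies $d_0=0$ and $d_j\le d_{j-1}+j^{-1}b^2P_nF^2$. Sum over $j\le J$. ∎

**LEMMA 2.** *Suppose Condition 3 holds. For $D$ nonrandom arrays $u$, each satisfying $|u_r|\le U_r$ with $PU^2<\infty$,*

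$$\mathbb E\max_u|(P_n-P)u|\lesssim\sqrt{\frac{\ln(2D)\,PU^2}{nm}}.$$

**Proof.** Let $q_r=\lfloor m_r/2\rfloor$, and use only disjoint pairs of points:

$$P_n'u=\sum_{r\le n}\sum_{i\le q_r}y_{ri}(u),\qquad y_{ri}(u)=\frac{w_r}{q_r}u_r(S_{r,2i-1},S_{r,2i}).$$

The summands are independent, and $\mathbb EP_n'u=Pu$. Averaging $P_n'$ over all relabelings of the points within each curve gives $P_n$, and relabeling preserves their law. Hence

$$\mathbb E\max_u|(P_n-P)u|\le\mathbb E\max_u|(P_n'-P)u|\le2\,\mathbb E\max_u\Big|\sum_{r,i}\epsilon_{ri}y_{ri}(u)\Big|,$$

where the $\epsilon_{ri}$ are independent random signs. The second step is symmetrization: replace $P$ by an independent copy of $P_n'$ using Jensen's inequality, and attach signs to the symmetric differences.

Call the last maximum $M$, and put $v=\sum_{r,i}\max_uy_{ri}(u)^2$. Given the points, Jensen's inequality and $\cosh x\le e^{x^2/2}$ yield $\exp(\lambda\mathbb E_\epsilon M)\le2De^{\lambda^2v/2}$ for all $\lambda>0$. Therefore $\mathbb E_\epsilon M\le\sqrt{2v\ln(2D)}$. Finally, $\mathbb Ev\le\max_r(w_r/q_r)\,PU^2\lesssim PU^2/(nm)$. ∎

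**Proof of Theorem 2.** Since $P(ZC)=\langle\bar C,C\rangle$, expanding the square gives

$$Q_n(C)=\|C-\bar C\|^2+(P_n-P)(C^2-2ZC)+\big[Q_n(0)-\|\bar C\|^2\big].\tag{4}$$

The bracket does not depend on $C$. On $\mathcal B$, the middle term is bounded in absolute value by

$$\Delta=\bar a^2\max_{\theta,\theta'}|(P_n-P)(\varphi_\theta\varphi_{\theta'})|+2\bar a\max_\theta|(P_n-P)(Z\varphi_\theta)|.$$

Substituting (4) on both sides of Lemma 1 proves (2).

Apply Lemma 2 to the first maximum with $U=F^2$. Apply it to the second, conditionally on all the curves, with $U=|Z|F$. In both cases $\ln(2D)\le5K\ln N$. Now (3) follows from $\mathbb E\sqrt{P(Z^2F^2)}\le\sigma\|F\|$ and $\mathbb EP_nF^2=\|F\|^2$. ∎

### 4.2. Proof of Theorem 1 and Corollary 1

Mixing is used only in the next lemma. Under the usual mixing condition, part (i) suffices and part (ii) can be skipped.

**LEMMA 3.** *Suppose Conditions 1 and 3 hold. (i) If $\beta>\alpha/(\alpha-2)$, then $\mathbb E\|\bar C-C_0\|^2\lesssim n^{-1}$. (ii) In all cases, $\mathbb E\|\bar C-C_0\|\lesssim n^{-1/4}$.*

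**Proof.** For a random element $V$ of $L_2(\mu^2)$, let $[V]_\kappa$ be the $L_\kappa$ norm of the random variable $\|V\|$. Put $Y_r=w_r(Z_r-C_0)$ and $T_r=Y_1+\dots+Y_r$, with $Y_r=T_r=0$ for $r\le0$. Then $T_n=\bar C-C_0$ and $\mathbb EY_r=0$. By Jensen's inequality, $[Y_r]_\alpha\lesssim1/n$.

If $V$ is a function of the curves up to time $r-k$, with $k\ge1$, then for $\kappa\in\{\alpha,\infty\}$,

$$|\mathbb E\langle V,Y_r\rangle|\le2\beta(k)^{1-1/\kappa-1/\alpha}[V]_\kappa[Y_r]_\alpha.\tag{5}$$

To see this (cf. Yoshihara, 1976), let $\nu$ be the absolute value of the difference between the law of $(V,Y_r)$ and the product of its marginals. The left side is at most $\int\|x\|\|y\|\,d\nu(x,y)$. The measure $\nu$ has mass at most $2\beta(k)$ and is bounded by the sum of the two laws, so Hölder's inequality gives (5).

(i) Expand $\|T_n\|^2$ and use (5) to get $\mathbb E\|T_n\|^2\lesssim n^{-1}\big(1+\sum_{k\ge1}\beta(k)^{1-2/\alpha}\big)\lesssim n^{-1}$.

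(ii) Replace the square by a function with bounded gradient, and telescope, as is common in moment bounds for dependent sums (e.g., Rio, 2000). For $\lambda>0$, let $\psi(x)=(\lambda^2+\|x\|^2)^{1/2}$ and $G(x)=x/\psi(x)$. Then $\|G\|\le1$. Also, $G$ is $\lambda^{-1}$-Lipschitz, because its derivative is $(I-G\otimes G)/\psi$. By concavity of the square root,

$$\psi(T_r)-\psi(T_{r-1})\le\langle G(T_{r-1}),Y_r\rangle+\|Y_r\|^2/(2\lambda).\tag{6}$$

For an integer $q\ge1$, write

$$G(T_{r-1})=G(T_{r-q})+\sum_{k=1}^{q-1}\big[G(T_{r-k})-G(T_{r-k-1})\big].$$

Apply (5) to the first term with $\kappa=\infty$. Apply it with $\kappa=\alpha$ to the $k$th difference, whose norm is at most $\|Y_{r-k}\|/\lambda$. Taking expectations in (6) and summing over $r$,

$$\mathbb E\|T_n\|\le\mathbb E\psi(T_n)\lesssim\lambda+\beta(q)^{1-1/\alpha}+\frac1{n\lambda}\Big(1+\sum_{k=1}^{q-1}\beta(k)^{1-2/\alpha}\Big).$$

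With $\gamma=(\alpha-1)/(3\alpha-4)$, Condition 1 gives $\beta(k)^{1-1/\alpha}\lesssim k^{-\gamma}$ and $\beta(k)^{1-2/\alpha}\lesssim k^{2\gamma-1}$. The bound is therefore of order at most $\lambda+q^{-\gamma}+q^{2\gamma}/(n\lambda)$. Take $\lambda=n^{-1/4}$ and $q=\lceil n^{1/(4\gamma)}\rceil$. ∎

**Proof of Theorem 1 and Corollary 1.** In Theorem 1, the condition on $J$ forces $N\ge2$. By (2) and the triangle inequality, every $g\in\mathcal B$ satisfies

$$\|\hat C_J-C_0\|\le\|g-C_0\|+2\|\bar C-C_0\|+\big(2\Delta+|g|_{\mathcal L}^2\Gamma\big)^{1/2}.\tag{7}$$

Condition 4(i) gives $\|\cdot\|\asymp|\cdot|_2$. Since $F(s,t)\le\sqrt2\sup_\omega|e_\omega(s)|\sup_\omega|e_\omega(t)|$, Condition 4(ii) then gives $\|F\|^2\le\|F^2\|\lesssim1$.

Take $g=C_{N,\bar a}$ and put $A=|C_0-g|_2$. Let $C_N$ be the series of $C_0$ restricted to indices in $\{1,\dots,N\}^K$, so that $|C_N|_{\mathcal L}\le\sum|f_{\omega\omega'}|\le a_0$. If $\bar a\ge a_0$, then $g=C_N$. Hence $|g|_{\mathcal L}\le\min\{\bar a,a_0\}$ in all cases. Squaring (7) and using (3) and Lemma 3(i) proves Corollary 1.

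Under the hypotheses of Theorem 1, $J^{-1}\ln J\lesssim\sqrt{K\ln N/n}\lesssim\delta_n$. Also, $|g|_{\mathcal L}^2\le a_0\bar a$. So (7), (3), Lemma 3, and Markov's inequality give

$$|C_0-\hat C_J|_2^2=O_p\big(A^2+n^{-1/2}+\bar a(1+\bar a/\sqrt m)\delta_n\big).$$

The term $n^{-1/2}$, which comes from $\|\bar C-C_0\|^2$, is redundant. If $C_0=0$, then $\bar C=C_0$ almost surely. Otherwise $A+\bar a\ge|C_0|_2>0$, so $n^{-1/2}\lesssim A^2+\bar a\delta_n$. This proves (1).

For the second assertion, $C_N\in\mathcal B$. By Condition 2, for large $N$, each coefficient omitted from $C_N$ is at most $a_0N^{-2K}$ in absolute value. Therefore

$$A^2\le a_0N^{-2K}\sum|f_{\omega\omega'}|\lesssim\bar an^{-1/2}\lesssim\bar a\delta_n.\qquad∎$$

## 5. COUNTEREXAMPLES

Each example violates one of the corrected requirements, satisfies all other hypotheses for (1), and makes (1) fail. Failure along a subsequence of sample sizes is enough. Throughout, $K=1$, $m_r=2$, $\bar a$ is fixed, and the $\epsilon$'s are independent random signs. The cosine basis is $e_1=1$ and $e_\omega(s)=\sqrt2\cos((\omega-1)\pi s)$ for $\omega\ge2$.

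**Example 1 (the mixing exponent).** Let $\alpha>2$ and $0<\beta<\alpha/(3\alpha-4)$. This includes $(\alpha,\beta)=(3,1/2)$, which the printed condition allows. The threshold is that of the Marcinkiewicz–Zygmund law of order $4/3$ (Rio, 1995; see Dedecker and Merlevède, 2004, for Hilbert spaces). The construction is a version of the infinite source Poisson model (e.g., Mikosch, Resnick, Rootzén, and Stegeman, 2002).

Choose $\rho\ge0$ with $(3\beta-1)/4<\rho<\beta/\alpha$. For $i\in\mathbb Z$ and $L\in\{2,4,8,\dots\}$, let $\eta_{iL}$ be independent Poisson variables with means $L^{-1-\beta}$. Define constant curves by

$$X_r(s)=\epsilon_r\sqrt{W_r},\qquad W_r=\sum_LL^\rho\sum_{r-L<i\le r}\eta_{iL}.$$

The inner sum is Poisson with mean $L^{-\beta}\le1$, so its $\alpha$th moment is $O(L^{-\beta})$. By Minkowski's inequality, $(\mathbb EW_r^\alpha)^{1/\alpha}\lesssim\sum_LL^{\rho-\beta/\alpha}<\infty$.

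The counts shared by $(X_r)_{r\le0}$ and $(X_r)_{r\ge k}$ have total mean at most $\sum_{L>k}L^{-\beta}\lesssim k^{-\beta}$. Setting them to zero makes past and future independent, and changes them with probability $O(k^{-\beta})$. Hence $\beta(k)\lesssim k^{-\beta}$.

Take $\mu$ uniform, the cosine basis, $a_0=\mathbb EW_1$, $\bar a=10a_0$, and $N=J=n$. Then $C_0=a_0$ lies in $\mathcal B$. Let $n=\lceil L^{1+\beta}\rceil$ with $L\to\infty$. The count $H=\sum_{i=1}^{n-L+1}\eta_{iL}$ is Poisson with mean tending to one. The constant $\bar C$ equals $L^{1+\rho}H/n$ plus a variable independent of $H$. Comparing $H=0$ with $H=1$ shows that, with probability at least $e^{-1}-o(1)$,

$$|\bar C-C_0|_2\ge\frac{L^{1+\rho}}{2n}\asymp n^{-\tau},\qquad\tau=\frac{\beta-\rho}{1+\beta}<\frac14.$$

By Markov's inequality, $\bar C\in\mathcal B$ with probability at least $0.9$. On that event, (2) with $g=\bar C$ gives $|\hat C_J-\bar C|_2^2\le2\Delta+\bar a^2\Gamma=O_p(\delta_n)$. For large $L$, the squared error is thus at least of order $n^{-2\tau}$ with probability at least $1/4$. Since $n^{-2\tau}/\delta_n\to\infty$, (1) fails.

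**Example 2 (the lower bound on the density).** Let $\mu$ be uniform on $[0,1/2]$. Use the bounded continuous basis

$$e_{2j-1}(s)=2\sin(2\pi js)1_{[0,1/2]}(s),\qquad e_{2j}(s)=2\sin(2\pi js)1_{[1/2,1]}(s).$$

The models $X_r=\epsilon_re_1$ and $X_r=\epsilon_r(e_1+e_2)$ produce the same data but have different covariances. With $\bar a=a_0=4$ and $N=J=n$, (1) would imply consistency for both.

**Example 3 (the upper bound on the density).** Let $\mu$ have density $s^{-3/4}/4\ge1/4$, use the cosine basis, and put $D_M=e_1+\dots+e_M$. Since $\int_0^\infty x^{-3/4}\cos x\,dx>0$, a change of variables gives $\int e_\omega\,d\mu\sim c\,\omega^{-1/4}$ with $c>0$. Hence $\int D_M\,d\mu\asymp M^{3/4}$ for large $M$.

With $N_1=2$ and $N_{i+1}=N_i^4$, define bounded i.i.d. curves by

$$X_r=\sum_iN_i^{-2}\epsilon_{ri}D_{N_i},\qquad\text{so that}\qquad C_0=\sum_iN_i^{-4}D_{N_i}\otimes D_{N_i}.$$

The coefficients of $C_0$ are a nonnegative, nonincreasing function of $\max\{\omega,\omega'\}$. So Condition 2 holds with $a_0=\sum_iN_i^{-2}<1$. Take $\bar a=1$, $N=N_i$ with $i$ large, and $M=N^4$. Let $R$ be the sum of the terms of $C_0$ after the $i$th. Then

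$$|C_0-C_{N,\bar a}|_2\le|R|_2\lesssim M^{-3},\qquad\sup|R|\lesssim M^{-2},\qquad\int R\,d\mu^2\gtrsim M^{-5/2}.$$

Let $\Pi$ be the orthogonal projection in $L_2(\mu^2)$ onto the span of the $\varphi_\theta$, so that $\Pi C_0=C_0-R+\Pi R$. As $|\Pi R|_{\mathcal L}\le N|\Pi R|_2\le4N\sup|R|\to0$, we have $\Pi C_0\in\mathcal B$. The span contains the constants, so

$$M^{-5/2}\lesssim\int R\,d\mu^2=\int\Pi R\,d\mu^2\le\sup|\Pi R|\le2N|\Pi R|_2.$$

Therefore $|\Pi C_0-C_0|_2\ge|\Pi R|_2-|R|_2\gtrsim NM^{-3}$.

Keep $N$ fixed and let $J=n\to\infty$. Inequality (7) does not use Condition 4, and with $g=\Pi C_0$ it gives $\|\hat C_J-C_0\|\le\|\Pi C_0-C_0\|+o_p(1)$. By Pythagoras' theorem, $\hat C_J\to\Pi C_0$ in probability. Choose $n=n_i$ so large that $\delta_n\le M^{-6}$ and that $|\hat C_J-\Pi C_0|_2\le M^{-3}$ with probability at least $1/2$. On this event, the squared error exceeds the rate in (1) by a factor of order at least $N_i^2\to\infty$.

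**Example 4 (the envelope).** Let $\mu$ be uniform and $X_r(s)=\xi_r$, with $\xi_r$ i.i.d. standard normal. Take $e_1=1$ and $\bar a=2$, so that $C_0=1\in\mathcal B$. The basis is built in stages.

Suppose $e_1,\dots,e_{N-1}$ have been chosen, and let $V$ be the span of their symmetrized products. Pick a continuous unit vector $u$ orthogonal to $e_1,\dots,e_{N-1}$, and put $v(s,t)=u(s)+u(t)\notin V$. By the law of large numbers for the Gram matrix, we can fix $n$ with $\delta_n\le N^{-3}$ such that, with probability at least $3/4$, no element of $V$ agrees with $v$ at all sampled pairs. Because $(\xi_r^2)_{r\le n}$ has a density and is independent of the points, almost surely on this event

$$\min_{V+\mathbb Rv}Q_n<\min_VQ_n.\tag{8}$$

For $0<\eta<1$, set $e_N=\eta u+\sqrt{1-\eta^2}\,z_\eta$. Here $z_\eta$ is a continuous unit vector supported in $[0,\eta]$ and orthogonal to $u,e_1,\dots,e_{N-1}$. It exists because only finitely many linear constraints are imposed.

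Fix a sample satisfying (8) and let $\eta\to0$. Eventually $e_N=\eta u$ at all observation points. The minimum of $Q_n$ over the span of all the $\varphi_\theta$ is then at most the left side of (8). However, the new $\varphi_\theta$ tend to zero at the sampled pairs, so $\liminf_{\eta\to0}\min_{\mathcal B}Q_n$ is at least the right side. An interior minimizer of a convex function is a global minimizer. Hence, for small $\eta$, every minimizer over $\mathcal B$ has $|C|_{\mathcal L}=2$.

Fix $\eta$ so that this holds with probability at least $2/3$. On that event, Lemma 1 and compactness give $|\hat C_J|_{\mathcal L}\to2$ as $J\to\infty$. Thus, for some $J\ge n$, with probability at least $1/2$,

$$|\hat C_J-C_0|_2^2\ge N^{-2}|\hat C_J-C_0|_{\mathcal L}^2\ge\frac1{4N^2}\ge\frac{N\delta_n}4.$$

Repeat the construction indefinitely. Between stages, append by Gram–Schmidt the first monomial not yet in the span. The result is a complete, continuous orthonormal basis for which (1) fails.
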